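\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CW}{\mathit{CW}}
\newcommand{\NV}{\mathrm{NV}}
\newcommand{\dg}{\trianglerighteq}
\newcommand{\un}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}

\title{Coppersmith--Winograd tensors that lose nothing at exponent $9/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Refinements of the laser method bring the matrix multiplication exponent obtained from the Coppersmith--Winograd tensors $\CW_q$ to about $2.371$, while polynomial multiplication gives $9/4$. We ask whether the gap is due to the tensors or to their analysis. We allow auxiliary scalar multiplications and charge for them in full, as does the best previous analysis of a Coppersmith--Winograd tensor, which reaches $2.258$. We prove that $\CW_1$ and $\CW_2$ repay their entire border rank at exponent exactly $9/4$. The same holds for every rectangular shape and for every complete intersection algebra. We also solve the underlying optimization problem for tensors with three blocks: at exponent $9/4$, blocks of volumes $a\le b\le c$ are together worth the volume $(b+c)(1+a^2/bc)^{1/3}$, and this formula is optimal for all $a,b,c$. It shows that $\CW_5$, of border rank $7$, is worth more than $6.87$. The proofs use no numerical computation.
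\end{abstract}

\section{Introduction}

The exponent $\omega$ measures the number of arithmetic operations needed to multiply large matrices. Since the work of \citet{strassen1987}, upper bounds on it have been proved in two steps: find a tensor of small border rank, then extract as much matrix multiplication as possible from its powers. For over three decades the tensor of choice was
\[
\CW_q=\sum_{i=1}^q\bigl(x_0y_iz_i+x_iy_0z_i+x_iy_iz_0\bigr)+x_{q+1}y_0z_0+x_0y_{q+1}z_0+x_0y_0z_{q+1},
\]
which has border rank $q+2$ \citep{cw1990}. Combination loss analysis \citep{dwz,vxxz,advxxz} turns the second step into a large non-convex optimization problem. \citet{dupont} optimized an instance with about seven million parameters and obtained $\omega<2.371177$. Small further gains for the laser method followed \citep{zadeh,openaiC}.

Much better bounds were then found by adjoining an auxiliary tensor and paying for its rank. \citet{openaiB} obtained $\omega<2.258$ from $\CW_1$ in this way, using a differential inequality and a numerical certificate. \citet{openaiA} obtained $\omega\le 9/4$ after replacing $\CW_q$ by polynomial multiplication; see \citet{avz}, \citet{li} and \citet{dlsw} for expositions. This leaves a question that runs through the whole Coppersmith--Winograd line of work \citep{afl,alman}: how much are these tensors actually worth? \citet{li} remarks that they appear to be much less valuable than polynomial multiplication.

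Here we show that for $q\le2$ they lose nothing at exponent $9/4$ (Table~\ref{tab:history}).

\begin{table}[t]
\centering
\begin{tabular}{l|c|l}
Analysis & Auxiliary tensor & Exponent\\ \hline
\citet{cw1990} & none & $2.375477$\\
\citet{advxxz} & none & $2.371339$\\
\citet{dupont} & none & $2.371177$\\ \hline
\citet{openaiB}, $q=1$ & charged in full & $2.258$\\
This note, $q\le 2$ & charged in full & $9/4$
\end{tabular}
\caption{The exponent at which an analysis of $\CW_q$ recovers the border rank $q+2$.}
\label{tab:history}
\end{table}

\paragraph{Net value.}
We work over an algebraically closed field $\F$. We write $\dg$ for degeneration and $\un{R}$ for $R$ independent scalar multiplications. A \emph{shape} is a triple $\sigma\in\R_{>0}^3$. For real $n\ge1$, let $M_\sigma(n)$ be the matrix multiplication tensor with side lengths $\lceil n^{\sigma_i}\rceil$, and let $\omega(\sigma)$ be the exponent of this family. The rectangular form of the $9/4$ theorem \citep[Theorem~1.2, following Uzna\'nski]{avz} says that $\omega(\sigma)\le\omega^*(\sigma)$. Here $\omega^*$ is the symmetric function given for $\sigma_1\ge\sigma_2\ge\sigma_3$ by
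\begin{equation}\label{eq:omegastar}
\omega^*(\sigma)=
\begin{cases}
\sigma_1+\sigma_2 & \text{if }\sigma_3(\sigma_1+\sigma_2)\le\sigma_1\sigma_2,\\[2pt]
\dfrac{(\sigma_1\sigma_2+\sigma_2\sigma_3+\sigma_3\sigma_1)^2}{4\sigma_1\sigma_2\sigma_3} & \text{otherwise.}
\end{cases}
\end{equation}
We define the \emph{net value} of a tensor $T$ as
\[
\NV_\sigma(T)=\sup\Bigl\{\bigl(n^{\omega^*(\sigma)}/R\bigr)^{1/N}\;\Bigm|\;\un{R}\otimes T^{\otimes N}\dg M_\sigma(n)\Bigr\},
\]
and drop the subscript for the square shape $(1,1,1)$, where $\omega^*=9/4$. The net value is the number of scalar multiplications that one copy of $T$ can replace in an algorithm of exponent $\omega^*(\sigma)$. This is the accounting of \citet{openaiB}, used at exponent $9/4$. At any larger exponent the auxiliary tensor would now make a profit by itself.

\begin{theorem}\label{thm:main}
For $q\in\{0,1,2\}$ and every shape $\sigma$, we have $\NV_\sigma(\CW_q)\ge q+2$. More generally, let $A$ be a finite-dimensional commutative $\F$-algebra whose local factors are complete intersections, that is, of the form $\F[[t_1,\dots,t_n]]/(f_1,\dots,f_n)$. Then its multiplication tensor satisfies $\NV_\sigma(A)\ge\dim A$.
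\end{theorem}

The second statement covers all truncated polynomial rings and all abelian group algebras, including the modular ones. For larger $q$ we obtain the following.

\begin{theorem}\label{thm:allq}
Suppose $\operatorname{char}\F\ne2$, and put $B(q)=\bigl((q+2)^4-(q-2)^4\bigr)^{1/4}$. Then $\NV(\CW_q)\ge B(q)$ for even $q\ge2$, and $\NV(\CW_q)\ge B(q+1)-1$ for odd $q$. In particular, the net values of $\CW_3,\CW_4,\CW_5,\CW_6$ exceed $4.98$, $5.98$, $6.87$ and $7.87$.
\end{theorem}

For comparison, at exponent $9/4$ the first-power laser method gives $3/2^{2/3}\approx1.89$ for $\CW_0$ and about $6.52$ for $\CW_5$. The explicit construction of \citet{openaiB} gives $75^{1/4}\approx2.94$ for $\CW_1$. Their certified construction does better, but it is shown to reach $3$ only at exponent $2.258$.

These theorems do not improve the bound on $\omega$, and their proofs use the degenerations behind the $9/4$ theorem. Every degeneration in the definition of $\NV_\sigma$ gives $n^{\omega(\sigma)}\le R\cdot\underline{\mathrm R}(T)^N$, where $\underline{\mathrm R}$ is border rank. So if $\omega(\sigma)=\omega^*(\sigma)$, then Theorem~\ref{thm:main} holds with equality. If instead $\omega(\sigma)<\omega^*(\sigma)$, then all nonzero tensors have infinite net value and the theorem is trivial for that shape. Thus Theorem~\ref{thm:main} cannot be improved without improving \eqref{eq:omegastar}. No lower bound on $\omega$ enters our proofs.

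\paragraph{Approach.}
Both theorems come from one optimization problem: how little can a tensor with the block structure of $\CW_0$ be worth, given the worth of its three blocks? Such tensors, and the use of smooth test functions to bound a value function, appear in \citet{openaiB}. Our new ingredient is a degeneration that cuts a polynomial multiplication tensor in two at a place that \emph{depends on the block} (Lemma~\ref{lem:cut}). It transfers the equality case of the $9/4$ argument to arbitrary three-block tensors. For square matrices the resulting problem has a closed-form solution (Theorem~\ref{thm:formula}).

Section~\ref{sec:problem} sets up the optimization problem, Section~\ref{sec:solve} solves it, and Section~\ref{sec:values} deduces Theorems~\ref{thm:main} and~\ref{thm:allq}.

\section{Optimization problem}\label{sec:problem}

\subsection{Spectral points}

A tensor is a trilinear form. Its $x$-, $y$- and $z$-variables form legs $1$, $2$ and $3$. When $i,j,k$ denote legs, they are distinct. Let $I_1(n)=x_0\sum_{v=1}^ny_vz_v$, and define $I_2(n)$ and $I_3(n)$ by permuting the legs. Then $M_\sigma(n)=\bigotimes_i I_i(\lceil n^{\sigma_i}\rceil)$.

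A \emph{spectral point} is a map $\phi$ from tensors to $\R_{\ge0}$ that is additive under $\oplus$, multiplicative under $\otimes$, monotone under degeneration, and satisfies $\phi(\un1)=1$. In particular, $1\le\phi(T)\le\underline{\mathrm R}(T)$ for $T\neq0$.

\begin{fact}[\citealp{strassen1988}]\label{fact:spectrum}
The spectral points form a compact space under pointwise convergence. Each has exponents $p_1,p_2,p_3\in[0,1]$ with $\phi(I_i(n))=n^{p_i}$ and $p_1+p_2+p_3\ge2$. If $\phi(T)\ge\phi(T')$ for every spectral point $\phi$, then $\un{2^{o(K)}}\otimes T^{\otimes K}$ restricts to $T'^{\otimes K}$ as $K\to\infty$.
\end{fact}

The polynomial multiplication tensor
\[
P(a,b)=\sum_{u=0}^{a-1}\sum_{v=0}^{b-1}x_uy_vz_{u+v}
\]
has rank $a+b-1$. Let $P_{ij}(a,b)$ be the copy whose $a$-dimensional leg is leg $i$ and whose $b$-dimensional leg is leg $j$. Given $\phi$, put $f_{ij}(a,b)=\phi(P_{ij}(a,b))$, so that $f_{ij}(a,b)=f_{ji}(b,a)$. We use three inequalities from the $9/4$ proof.

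\begin{fact}[\citealp{openaiA}; in this form, {\citealp[Sections~4.2 and~4.3]{avz}}]\label{fact:openai}
Let $\phi$ be a spectral point with $p_i>0$.
\begin{enumerate}
\item[(a)] If $T$ and $T'$ use disjoint variables in legs $j$ and $k$, then $\phi(T+T')^{1/p_i}\ge\phi(T)^{1/p_i}+\phi(T')^{1/p_i}$.
\item[(b)] For each $a\ge1$, the sequence $f_{ij}(a,b)^{1/p_i}$, $b\ge1$, is concave.
\item[(c)] For $a,b\ge1$, we have $2f_{ij}(a,b)^{1/p_i}+f_{ik}(a,b)^{1/p_i}\le f_{ij}(a,3b+a-1)^{1/p_i}$.
\end{enumerate}
\end{fact}

\subsection{Three-block tensors}

A \emph{three-block tensor} is a tensor $S$ in which each variable is assigned a \emph{level}, $0$ or $1$, so that every monomial contains exactly one variable of level $1$. Its \emph{block} $S_i$ is the sum of the terms whose level-$1$ variable lies in leg $i$. We require all three blocks to be nonzero, and they are otherwise arbitrary. The smallest example is
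\[
W=\CW_0=x_1y_0z_0+x_0y_1z_0+x_0y_0z_1 .
\]
Fix a spectral point $\phi$. For $v\in\R^3_{>0}$, our optimization problem is
\begin{equation}\label{eq:problem}
\boxed{\;\Phi(v)=\inf\Bigl\{\phi(S)\cdot\max_i\frac{v_i}{\phi(S_i)}\;\Bigm|\;S\text{ is a three-block tensor}\Bigr\}.\;}
\end{equation}
The function $\Phi$ is nondecreasing in each coordinate and homogeneous of degree one. It is the largest such function for which
\begin{equation}\label{eq:envelope}
\phi(S)\ge\Phi\bigl(\phi(S_1),\phi(S_2),\phi(S_3)\bigr)\qquad\text{for every three-block tensor }S.
\end{equation}
Since $S$ restricts to each block, $\Phi(v)\ge\max_iv_i$. Monotonicity and homogeneity imply that $\ln\Phi$ is $1$-Lipschitz as a function of $(\ln v_i)_i$ in the maximum norm. Zeroing out the level-$1$ variables of leg $i$ leaves $S_j+S_k$, and these two blocks use disjoint variables in legs $j$ and $k$. So Fact~\ref{fact:openai}(a) gives, for $p_i>0$,
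\begin{equation}\label{eq:twoblocks}
\Phi(v)^{1/p_i}\ge v_j^{1/p_i}+v_k^{1/p_i}.
\end{equation}

\subsection{A cut that depends on the block}

\begin{lemma}\label{lem:cut}
Let $S$ be a three-block tensor. Let $a,b\ge1$, $h\ge0$ and $a',b'>h$ be integers. Then
\[
S\otimes P(a+a',b+b')\dg S'\oplus S'',
\]
where $S'$ and $S''$ are three-block tensors with blocks
\begin{align*}
S'_1&\cong S_1\otimes P(a+h,b), & S'_2&\cong S_2\otimes P(a,b+h), & S'_3&\cong S_3\otimes P(a,b),\\
S''_1&\cong S_1\otimes P(a'-h,b'), & S''_2&\cong S_2\otimes P(a',b'-h), & S''_3&\cong S_3\otimes P(a',b').
\end{align*}
\end{lemma}

\begin{proof}
A variable of the product consists of a variable of $S$, whose level it inherits, and an index of $P$. For variables in legs $1,2,3$ with levels $\ell_1,\ell_2,\ell_3$ and indices $u,v,w$, define the offsets
\[
\bar u=u-a-h\ell_1+\tfrac12,\qquad \bar v=v-b-h\ell_2+\tfrac12,\qquad \bar w=w-a-b-h(1-\ell_3)+1 .
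\]
Each offset depends only on its own variable. In every monomial we have $w=u+v$ and $\ell_1+\ell_2=1-\ell_3$, and hence $\bar w=\bar u+\bar v$.

Multiply the variables by $\lambda^{2|\bar u|}$, $\lambda^{2|\bar v|}$ and $\lambda^{-2|\bar w|}$, where $\lambda$ is the degeneration parameter. A monomial acquires the exponent $2(|\bar u|+|\bar v|-|\bar u+\bar v|)\ge0$. As $\bar u$ and $\bar v$ are never zero, this exponent vanishes exactly when all three offsets are negative or all three are positive. Let $S'$ and $S''$ collect these two kinds of terms. They share no variable, so their sum is direct.

The terms of $S'$ are those with $0\le u<a+h\ell_1$ and $0\le v<b+h\ell_2$. The terms of $S''$ are those with $a+h\ell_1\le u<a+a'$ and $b+h\ell_2\le v<b+b'$. Taking $(\ell_1,\ell_2)=(1,0),(0,1),(0,0)$ gives the stated blocks.
\end{proof}

The same weights, with $h=0$ and without the factor $S$, give $P(a+a',b+b')\dg P(a,b)\oplus P(a',b')$. So $f_{ij}$ is superadditive and nondecreasing, where we set $f_{ij}(a,b)=0$ if $ab=0$. Also $\min(a,b)\le f_{ij}(a,b)\le a+b$. By Fekete's lemma, the \emph{profile}
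\[
\pi_{ij}(x,y)=\lim_{s\to\infty}\frac{f_{ij}(\lfloor sx\rfloor,\lfloor sy\rfloor)}{s}\qquad(x,y>0)
\]
exists and is positive. It is nondecreasing, homogeneous of degree one and superadditive, hence concave and continuous. By monotonicity and continuity, $f_{ij}(a_s,b_s)/s\to\pi_{ij}(x,y)$ whenever $a_s/s\to x$ and $b_s/s\to y$.

\begin{lemma}\label{lem:split}
Let $\pi$ be any positive multiple of $\pi_{12}$. Let $v\in\R_{>0}^3$, $w,w'\in\R_{>0}^2$ and $0\le h<\min(w'_1,w'_2)$. Then
\begin{align*}
\Phi(v)\,\pi(w+w')\ge{}&\Phi\bigl(v_1\pi(w+h\e_1),\,v_2\pi(w+h\e_2),\,v_3\pi(w)\bigr)\\
&+\Phi\bigl(v_1\pi(w'-h\e_1),\,v_2\pi(w'-h\e_2),\,v_3\pi(w')\bigr),
\end{align*}
where $\e_1,\e_2$ are the standard basis vectors. The same holds after any permutation of the legs.
\end{lemma}

\begin{proof}
By homogeneity we may take $\pi=\pi_{12}$. Let $S$ be a three-block tensor and put $\rho=\max_iv_i/\phi(S_i)$, so that $\rho\,\phi(S_i)\ge v_i$. For large $s$, apply Lemma~\ref{lem:cut} with the integer parts of $sw$, $sw'$ and $sh$. This gives
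\[
\rho\,\phi(S)\,f_{12}(a+a',b+b')\ge\rho\,\phi(S')+\rho\,\phi(S'').
\]
Bound the right side from below using \eqref{eq:envelope} and $\rho\,\phi(S_i)\ge v_i$. Divide by $s$ and let $s\to\infty$. We obtain the claim with $\rho\,\phi(S)$ in place of $\Phi(v)$. Now take the infimum over $S$.
\end{proof}

\subsection{Extremal spectral points}

To use Lemma~\ref{lem:split} we need lower bounds on the profiles. In this subsection we rederive the known bound \eqref{eq:omegastar} from Fact~\ref{fact:openai} and record what its equality case says about them.

\begin{lemma}\label{lem:slope}
Suppose $p_i>0$. There are $m_{ij},m_{ik}\ge0$ with $m_{ij}+m_{ik}=1$ such that, for $l\in\{j,k\}$, $x,y>0$ and $h\ge0$,
\[
\pi_{il}(x,y+h)\ge\pi_{il}(x,y)\Bigl(1+\frac{h}{y+m_{il}x}\Bigr)^{p_i}.
\]
\end{lemma}

\begin{proof}
Fix $a$ and put $\mu_l(b)=f_{il}(a,b)^{1/p_i}$. By Fact~\ref{fact:openai}(b), the increments of $\mu_l$ decrease to a limit $c_l$, and $\mu_l(b)/b\to c_l$. The tensor $P_{il}(a,b)$ restricts to $I_i(b)$ and is a restriction of $P_{il}(a,1)\otimes I_i(b)$. Hence $1\le c_l\le\mu_l(1)$. Dividing Fact~\ref{fact:openai}(c) by $b$ and letting $b\to\infty$ gives $c_k\le c_j$. By symmetry the two limits have a common value $c$. Therefore $t_l(b)=\mu_l(b)-cb$ is nonnegative, nondecreasing and $o(b)$.

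Put $E(b)=\mu_j(b)+\mu_k(b)-c(2b+a-1)$. Adding Fact~\ref{fact:openai}(c) to its version with $j$ and $k$ exchanged gives $E(3b+a-1)\ge3E(b)$. After $n$ iterations the argument of $E$ is $O(3^n)$, so $3^nE(b)\le o(3^n)$. Thus $E(b)\le0$, which gives $t_j(b)+t_k(b)\le ca$ for all $b$. Both sequences are nondecreasing, so there are $m_j(a),m_k(a)\ge0$ with sum $1$ such that $t_l(b)\le ca\,m_l(a)$ for all $b$. For integers $h\ge0$ we get
\[
\frac{\mu_l(b+h)}{\mu_l(b)}\ge1+\frac{ch}{\mu_l(b)}\ge1+\frac{h}{b+a\,m_l(a)} .
\]
Let $a\to\infty$ along a subsequence on which $m_j(a)$ converges, with $b/a$ and $h/a$ tending to prescribed limits. This proves the lemma for $x=1$, and homogeneity gives the general case.
\end{proof}

Define
\[
g_i=\frac{p_j+p_k-p_i}{2},\qquad D=g_1g_2+g_2g_3+g_3g_1,
\]
so that $p_i=g_j+g_k$. We call $\phi$ \emph{extremal} if $p_1p_2p_3=D$. When all $g_i$ are positive, we put $\xi_i=p_ig_i/D$. Then
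\begin{equation}\label{eq:xi}
\xi_1+\xi_2+\xi_3=2,\qquad p_i\xi_j+p_j\xi_i=\frac{p_1p_2p_3}{D}.
\end{equation}

\begin{lemma}\label{lem:extremal}
Every spectral point satisfies $p_1p_2p_3\le D$. If some $g_k\le0$, then $p_k=1$. If all $g_k$ are positive and $\phi$ is extremal, then for all $i\ne j$,
\begin{align}
\pi_{ij}(\xi_i,\xi_j+h)&\ge\pi_{ij}(\xi_i,\xi_j)\,(1+h)^{p_i} &&\text{for all }h\ge0,\label{eq:growth}\\
\pi_{ij}(\xi_i,\xi_j+h)&=\pi_{ij}(\xi_i,\xi_j)\,\bigl(1+p_ih+o(h)\bigr) &&\text{as }h\to0\text{ from either side}.\label{eq:derivative}
\end{align}
\end{lemma}

\begin{proof}
If $g_k\le0$, then $2\le p_1+p_2+p_3\le2p_k\le2$. So $p_k=1$ and $g_k=0$, and $D=p_ip_j=p_1p_2p_3$.

Now let all $g_k$ be positive, so that all $p_k$ are positive too. Put $\kappa=p_1p_2p_3/D$ and $d_{ij}=\xi_j+m_{ij}\xi_i>0$. By \eqref{eq:xi}, we have $d_{ij}+d_{ik}=2$. Let $(\gamma,\gamma')$ be any supergradient of the concave function $\pi_{ij}/\pi_{ij}(\xi_i,\xi_j)$ at $(\xi_i,\xi_j)$. Homogeneity and Lemma~\ref{lem:slope} give
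\begin{equation}\label{eq:supergradient}
\gamma\xi_i+\gamma'\xi_j=1,\qquad\gamma\ge p_j/d_{ji},\qquad\gamma'\ge p_i/d_{ij}.
\end{equation}
Substituting the definition of $\xi$, we obtain $g_j/d_{ij}+g_i/d_{ji}\le(g_i+g_j)/\kappa$. Multiply by $g_k$ and sum over the three pairs $\{i,j\}$:
\[
\frac{2D}{\kappa}\ge\sum_{i=1}^3g_jg_k\Bigl(\frac1{d_{ij}}+\frac1{d_{ik}}\Bigr)\ge2D .
\]
The second inequality uses $d_{ij}+d_{ik}=2$, and it is strict unless every $d_{ij}$ equals $1$. Hence $\kappa\le1$.

If $\kappa=1$, then every $d_{ij}$ equals $1$, and Lemma~\ref{lem:slope} becomes \eqref{eq:growth}. Moreover, \eqref{eq:xi} and \eqref{eq:supergradient} force $(\gamma,\gamma')=(p_j,p_i)$. A concave function with a unique supergradient at an interior point is differentiable there. This gives \eqref{eq:derivative}.
\end{proof}

\begin{lemma}\label{lem:shapes}
Every spectral point satisfies $\sigma\cdot p\le\omega^*(\sigma)$ for every shape $\sigma$. If equality holds, then the point is extremal. For $\sigma=(1,1,1)$, equality forces $p_1=p_2=p_3=3/4$.
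\end{lemma}

\begin{proof}
Let $\Gamma$ be the symmetric $3\times3$ matrix with unit diagonal and $\Gamma_{jk}=1-2p_i\in[-1,1]$. Expanding gives $\det\Gamma=16(D-p_1p_2p_3)\ge0$. So all principal minors are nonnegative, and $\Gamma$ is the Gram matrix of unit vectors $\mathbf n_1,\mathbf n_2,\mathbf n_3$. They are linearly dependent exactly when $\phi$ is extremal.

Put $r_i=\sqrt{\sigma_1\sigma_2\sigma_3}/\sigma_i$, so that $r_jr_k=\sigma_i$, and put $r=r_1+r_2+r_3$. By the triangle inequality,
\[
4\,\sigma\cdot p=r^2-\Bigl\|\sum_ir_i\mathbf n_i\Bigr\|^2\le r^2-\max\bigl(0,\,2\max_ir_i-r\bigr)^2=4\,\omega^*(\sigma).
\]
At equality, either $\sum_ir_i\mathbf n_i=0$ or the three vectors are parallel. In both cases they are dependent. For the square shape, equality means $\mathbf n_1+\mathbf n_2+\mathbf n_3=0$, so all their inner products are $-1/2$.
\end{proof}

\section{Solving the optimization problem}\label{sec:solve}

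\subsection{A linear bound for every shape}

\begin{proposition}\label{prop:linear}
Let $\phi$ be extremal. If all $g_i$ are positive, then $\Phi(v)\ge\xi_1v_1+\xi_2v_2+\xi_3v_3$ for all $v$. In every case, $\phi(W)=2$.
\end{proposition}

\begin{proof}
Suppose first that all $g_i$ are positive. Fix $v$ and put
\[
L(s)=\Phi(v_1s^{p_2},\,v_2s^{p_1},\,v_3)\qquad(s>0).
\]
We claim that $L$ is concave. Let $\xi=(\xi_1,\xi_2)$ and $\pi=\pi_{12}/\pi_{12}(\xi)$. Fix $0<s<s'$ and put $r=s'/s-1$. For small $\eps>0$, apply Lemma~\ref{lem:split} at the point $(v_1s^{p_2},v_2s^{p_1},v_3)$ with
\[
w=\eps\xi,\qquad w'=\xi,\qquad h=\eps r .
\]
By \eqref{eq:growth}, we have $\pi(w+h\e_1)\ge\eps(1+r)^{p_2}$ and $\pi(w+h\e_2)\ge\eps(1+r)^{p_1}$. By \eqref{eq:derivative}, the numbers $\pi(w'-h\e_1)$ and $\pi(w'-h\e_2)$ equal $(1-\eps r)^{p_2}$ and $(1-\eps r)^{p_1}$ up to factors $1+o(\eps)$. Hence $(1+\eps)L(s)\ge\eps L(s')+L(s-\eps rs)-o(\eps)$, that is,
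\begin{equation}\label{eq:secant}
L(s)-L\bigl(s-\eps(s'-s)\bigr)\ge\eps\bigl(L(s')-L(s)\bigr)-o(\eps).
\end{equation}
If $L$ were not concave, there would be an interval $[s_0,s']$ and an affine function $\ell$, equal to $L$ at both endpoints, such that $L-\ell$ has a negative minimum at an interior point $s$. For small $\eps$, the left side of \eqref{eq:secant} would then be at most $\eps(\ell(s')-\ell(s))$. But $\ell(s')-\ell(s)<L(s')-L(s)$, a contradiction. This proves the claim.

The function $\Phi$ is locally Lipschitz, so it is differentiable almost everywhere. Let $v$ be a point of differentiability, and put $\alpha_i=v_i\,\partial_i\Phi(v)/\Phi(v)$. Homogeneity gives $\alpha_1+\alpha_2+\alpha_3=1$. By concavity, $v_3\le L(s)\le L(1)+(s-1)L'(1)$ for all $s>0$. Letting $s\to0$, and repeating the argument with the legs permuted, we find
\[
v_k\le\Phi(v)\,(1-p_j\alpha_i-p_i\alpha_j)\qquad(k=1,2,3).
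\]
Multiply by $\xi_k$ and sum. By \eqref{eq:xi}, the right sides add up to $\Phi(v)(2-\alpha_1-\alpha_2-\alpha_3)=\Phi(v)$. So $\Phi(v)\ge\sum_k\xi_kv_k$ almost everywhere, and hence everywhere by continuity. In particular, $\phi(W)\ge\Phi(1,1,1)\ge2$.

If some $g_k\le0$, then $p_k=1$. Since $W$ restricts to $I_k(2)$, we again have $\phi(W)\ge2$. Finally, $\phi(W)\le\underline{\mathrm R}(W)=2$.
\end{proof}

\subsection{The exact solution for square matrices}

In this subsection $p_1=p_2=p_3=3/4$. A matrix multiplication tensor whose side lengths have product $V$ then satisfies $\phi^{4/3}=V$. We therefore call $\phi(T)^{4/3}$ the \emph{volume} of an arbitrary tensor $T$.

\begin{theorem}\label{thm:formula}
Let $\phi$ be a spectral point with $p_1=p_2=p_3=3/4$. If $a\le b\le c$ are the numbers $v_1^{4/3},v_2^{4/3},v_3^{4/3}$ in increasing order, then the solution of \eqref{eq:problem} is
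\[
\Phi(v)^{4/3}=(b+c)\Bigl(1+\frac{a^2}{bc}\Bigr)^{1/3}.
\]
Thus a three-block tensor whose blocks have volumes $a\le b\le c$ has at least this volume, and no larger monotone homogeneous function of the block volumes has this property.
\end{theorem}

We pass to logarithmic coordinates $y\in\R^3$ and put
\[
\Psi(y)=\tfrac43\ln\Phi\bigl(e^{3y_1/4},e^{3y_2/4},e^{3y_3/4}\bigr),\qquad
\psi_i(y)=\ln(e^{y_j}+e^{y_k})+\tfrac13\ln\bigl(1+e^{2y_i-y_j-y_k}\bigr).
\]
Let $\psi(y)=\psi_i(y)$, where $y_i$ is a smallest coordinate of $y$. We must show that $\Psi=\psi$. All these functions increase by $s$ when $s\one$ is added to $y$, where $\one=(1,1,1)$. For $\alpha\in\R^3$ with coordinate sum $1$, write
\[
C(\alpha)=\alpha_1\alpha_2+\alpha_2\alpha_3+\alpha_3\alpha_1=\tfrac12\bigl(1-\|\alpha\|^2\bigr).
\]
The next lemma is a differential inequality for $\Psi$ in the viscosity sense \citep{cil}.

\begin{lemma}\label{lem:touch}
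Let $\chi$ be a smooth function with $\chi(y+s\one)=\chi(y)+s$. Suppose that $\Psi(y^\circ)=\chi(y^\circ)$, and that $\Psi(y)\ge\chi(y)-o(\|y-y^\circ\|^2)$ as $y\to y^\circ$. Then $\partial_k^2\chi(y^\circ)\le C(\nabla\chi(y^\circ))$ for $k=1,2,3$.
\end{lemma}

\begin{proof}
It suffices to treat $k=3$. The point $\phi$ is extremal, with $g_i=3/8$ and $\xi_i=2/3$. Let $\pi=\pi_{12}/\pi_{12}(1,1)$. By \eqref{eq:growth} and homogeneity,
\[
\pi(x_1,x_2)\ge x_1^{1/4}\Bigl(\frac{x_1+2x_2}{3}\Bigr)^{3/4}\qquad\text{for }x_1\le x_2,
\]
and the mirror image of this bound holds for $x_1\ge x_2$. The two bounds have the same second-order expansion at $(1,1)$. With $Q(s,t)=s^2+st+t^2$, it gives
\begin{equation}\label{eq:expansion}
\tfrac43\ln\pi(1+s,1+t)\ge\tfrac23(s+t)-\tfrac29Q(s,t)-O(|s|^3+|t|^3).
\end{equation}

Let $\alpha=\nabla\chi(y^\circ)$. Its coordinates sum to $1$, and the Hessian of $\chi$ annihilates $\one$. Put
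\[
\Delta_1=(1-\alpha_1,-\alpha_2),\qquad\Delta_2=(-\alpha_1,1-\alpha_2),\qquad\Delta_3=(-\alpha_1,-\alpha_2).
\]
The coordinate sums of these vectors are $\alpha_3$, $\alpha_3$ and $\alpha_3-1$. Also
\begin{equation}\label{eq:variance}
\sum_i\alpha_iQ(\Delta_i)=\alpha_1(1-\alpha_1)-\alpha_1\alpha_2+\alpha_2(1-\alpha_2)=C(\alpha).
\end{equation}
For small $\eta>0$, apply Lemma~\ref{lem:split} with $v_i=e^{3y_i^\circ/4}$, $w=(1,1)+\eta\Delta_3$, $w'=(1,1)-\eta\Delta_3$ and $h=\eta$. In its two terms, $v_i$ is multiplied by $\pi((1,1)\pm\eta\Delta_i)$. Using \eqref{eq:expansion} and monotonicity, we get
\begin{equation}\label{eq:average}
2e^{3\Psi(y^\circ)/4}\ge e^{3\Psi(y^+)/4}+e^{3\Psi(y^-)/4},
\end{equation}
where
\[
y^\pm=y^\circ\pm\tfrac23\eta\,(\alpha_3\one-\e_3)-\tfrac29\eta^2\bigl(Q(\Delta_i)\bigr)_{i=1}^3+O(\eta^3).
\]
The vector $\alpha_3\one-\e_3$ is orthogonal to $\alpha$. So Taylor's formula and \eqref{eq:variance} give, for both signs,
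\[
\Psi(y^\pm)\ge\chi(y^\pm)-o(\eta^2)=\Psi(y^\circ)+\tfrac29\eta^2\bigl(\partial_3^2\chi(y^\circ)-C(\alpha)\bigr)-o(\eta^2).
\]
If $\partial_3^2\chi(y^\circ)>C(\alpha)$, this contradicts \eqref{eq:average} for small $\eta$.
\end{proof}

At every point, the candidate $\psi$ satisfies two of these three inequalities with equality.

\begin{lemma}\label{lem:candidate}
We have $\partial_j^2\psi_i=\partial_k^2\psi_i=C(\nabla\psi_i)$ and $\|\nabla\psi_i\|\le2$ everywhere. The function $\psi$ is well defined and continuous. If $y^\circ_i$ is a smallest coordinate of $y^\circ$, then $\psi(y)=\psi_i(y)+O(\|y-y^\circ\|^3)$ as $y\to y^\circ$.
\end{lemma}

\begin{proof}
Take $i=1$ and write $(a,b,c)=(e^{y_1},e^{y_2},e^{y_3})$, $s=c/(b+c)$ and $\rho=a^2/(a^2+bc)$. Then
\[
\nabla\psi_1=\Bigl(\frac{2\rho}3,\;1-s-\frac\rho3,\;s-\frac\rho3\Bigr),\qquad
\partial_2^2\psi_1=\partial_3^2\psi_1=s(1-s)+\frac{\rho(1-\rho)}3 .
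\]
Each coordinate of the gradient lies in $[-1,1]$, and
\[
C(\nabla\psi_1)=\frac{2\rho}3\Bigl(1-\frac{2\rho}3\Bigr)+\Bigl(1-s-\frac\rho3\Bigr)\Bigl(s-\frac\rho3\Bigr)=s(1-s)+\frac{\rho(1-\rho)}3 .
\]
The remaining assertions follow from the identity
\[
e^{3\psi_1}-e^{3\psi_2}=\frac{(b+c)^3(a^2+bc)}{bc}-\frac{(a+c)^3(b^2+ac)}{ac}=\frac{(a-b)^3(c^2-ab)}{ab}
\]
and its permutations. Indeed, a branch $\psi_j$ is used arbitrarily close to $y^\circ$ only if $y_j^\circ=y_i^\circ$, and then $\psi_j-\psi_i$ vanishes to third order at $y^\circ$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
The continuous function $u=\Psi-\psi$ is invariant under adding multiples of $\one$. We regard it as a function on the plane $\Pi=\{y_1+y_2+y_3=0\}$.

\emph{Step 1: if $u$ attains its infimum, then $u$ is constant.} We use the barrier argument of \citet{hopf}. Suppose that the set $Z$ of minimizers is neither empty nor all of $\Pi$. Take a point outside $Z$ and a point $z\in Z$ nearest to it. Let $y^*$ be their midpoint and put $r=\|z-y^*\|>0$. The closed disc of radius $r$ about $y^*$ meets $Z$ only in $z$. Choose $\Lambda>0$ so large that
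\begin{equation}\label{eq:Lambda}
\tfrac43\Lambda t^2-\tfrac83>8t\qquad\text{for all }t\in[r/2,3r/2].
\end{equation}
Define $\beta(y)=e^{-\Lambda\|y-y^*\|^2}-e^{-\Lambda r^2}$ on $\Pi$, and extend it to $\R^3$ so that it is constant along $\one$.

Let $U\subset\Pi$ be the closed disc of radius $r/2$ about $z$. On the compact arc of $\partial U$ where $\|y-y^*\|\le r$, we have $u>u(z)$. On the rest of $\partial U$, we have $\beta<0$. Since $\beta(z)=0$, for small $\eps>0$ the function $u-\eps\beta$ is larger on all of $\partial U$ than at $z$. So it has a local minimum at an interior point $y^\circ$ of $U$.

Let $y^\circ_i$ be a smallest coordinate of $y^\circ$. By Lemma~\ref{lem:candidate}, the function $\chi=\psi_i+\eps\beta+(u-\eps\beta)(y^\circ)$ satisfies the hypotheses of Lemma~\ref{lem:touch}. For $l\in\{j,k\}$, the two lemmas give, at $y^\circ$,
\[
\eps\,\partial_l^2\beta\le C(\nabla\psi_i+\eps\nabla\beta)-C(\nabla\psi_i)\le-\eps\,\nabla\psi_i\cdot\nabla\beta\le2\eps\|\nabla\beta\| .
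\]
Put $d=y^\circ-y^*$ and $G=\Lambda e^{-\Lambda\|d\|^2}$. Then $\|\nabla\beta\|=2G\|d\|$ and $\partial_l^2\beta=G(4\Lambda d_l^2-\frac43)$. Since $d\in\Pi$, we have $d_j^2+d_k^2\ge\|d\|^2/3$. Adding the inequalities for $l=j$ and $l=k$ therefore gives $\frac43\Lambda\|d\|^2-\frac83\le8\|d\|$. This contradicts \eqref{eq:Lambda}.

\emph{Step 2: $u\ge0$.} Let $a\le b\le c$ be the numbers $e^{y_i}$. By \eqref{eq:twoblocks}, we have $\Psi(y)\ge\ln(b+c)$. Hence $u(y)\ge-\frac13\ln(1+a/c)$, and this bound tends to $0$ as $y\to\infty$ in $\Pi$. If $\inf u$ were negative, it would therefore be attained. By Step~1, $u$ would be a negative constant, contrary to the same bound.

\emph{Step 3: $u=0$.} We have $\Phi(1,1,1)\le\phi(W)\le2$ and $\psi(0)=\frac43\ln2$, so $u(0)\le0$. Thus $u$ attains the minimum value $0$ at the origin, and by Step~1 it vanishes identically.
\end{proof}

\section{Proof of the net value bounds}\label{sec:values}

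\subsection{From spectral points to degenerations}

\begin{lemma}\label{lem:duality}
Let $T\neq0$ and $V>1$. If $\phi(T)\ge V$ for every spectral point with $\sigma\cdot p=\omega^*(\sigma)$, then $\NV_\sigma(T)\ge V$.
\end{lemma}

\begin{proof}
Write $\omega^*=\omega^*(\sigma)$ and fix $1<V'<V$. The spectral points with $\phi(T)\le V'$ form a compact set. By Lemma~\ref{lem:shapes} and the hypothesis, $\sigma\cdot p<\omega^*$ on this set. So $\sigma\cdot p\le(1-\delta)\omega^*$ there, for some $\delta>0$. Choose an integer $r$ with $(rV')^{1-\delta}\le r$, and define $n$ by $n^{\omega^*}=rV'$. Then
\[
n^{\sigma\cdot p}\le r\,\phi(T)\qquad\text{for every spectral point }\phi .
\]
Indeed, on the compact set the left side is at most $r$, and elsewhere it is at most $rV'$.

Rounding up at most doubles each side length. Hence $\phi(M_\sigma(n^N))\le\phi(\un{8r^N}\otimes T^{\otimes N})$ for all $N$ and $\phi$. For fixed $N$, Fact~\ref{fact:spectrum} gives
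\[
\un{2^{o(K)}\,8^K\,r^{NK}}\otimes T^{\otimes NK}\dg M_\sigma(n^{NK})\qquad(K\to\infty).
\]
So $\NV_\sigma(T)\ge8^{-1/N}V'$. Let $N\to\infty$ and then $V'\to V$.
\end{proof}

\subsection{Complete intersections}

We identify an algebra with its multiplication tensor. Finite-dimensional complete intersections are smoothable, a classical fact \citep[see][]{hartshorne}, and the border rank of a smoothable algebra equals its dimension \citep{bl}. Thus $\phi(A)\le\dim A$ for every algebra $A$ in Theorem~\ref{thm:main}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The tensors $\CW_0$, $\CW_1$ and $\CW_2$ are isomorphic to the multiplication tensors of
\[
\F[t]/(t^2),\qquad\F[t]/(t^3),\qquad\F[t_1,t_2]/(t_1t_2,\;t_1^2-t_2^2).
\]
So it suffices to prove the general statement. By Lemmas~\ref{lem:shapes} and~\ref{lem:duality}, it is enough to show that $\phi(A)\ge\dim A$ for every extremal $\phi$. (The case $\dim A=1$ is trivial.)

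First let $d=2^k$ and $A_d=\F[t]/(t^d)=\sum_{u+v<d}x_uy_vz_{u+v}$. Write $s(u)$ for the sum of the binary digits of $u$. The number $s(u)+s(v)-s(u+v)$ counts the carries when $u$ and $v$ are added. Multiplying $x_u,y_v,z_w$ by $\lambda^{s(u)},\lambda^{s(v)},\lambda^{-s(w)}$ thus keeps exactly the terms without carries, and these form $A_2^{\otimes k}\cong W^{\otimes k}$. Proposition~\ref{prop:linear} gives $\phi(A_d)\ge d$.

For general $A$, additivity lets us assume that $A=\F[[t_1,\dots,t_n]]/J$, where $J=(f_1,\dots,f_n)$. Let $\mathfrak m$ be the maximal ideal of the power series ring. Choose $m$ with $\mathfrak m^m\subseteq J$, and choose a power of two $d>m$. Let $\tilde f_i$ be the truncation of $f_i$ to degree at most $m$, and put
\[
\tilde A=\F[t_1,\dots,t_n]\big/\bigl(t_1^d+\tilde f_1,\dots,t_n^d+\tilde f_n\bigr).
\]
In a degree order, the leading terms $t_i^d$ are pairwise coprime. So the monomials $t^\nu$ with all $\nu_i<d$ form a basis of $\tilde A$. The product of two basis monomials is either a basis monomial or, if some exponent reaches $d$, a combination of basis monomials of smaller total degree. Scaling by total degree therefore gives $\tilde A\dg A_d^{\otimes n}$. Hence $\phi(\tilde A)\ge d^n=\dim\tilde A$.

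On the other hand, $t_i^d+\tilde f_i\equiv f_i$ modulo $\mathfrak m^{m+1}\subseteq\mathfrak mJ$. By Nakayama's lemma, these polynomials generate $J$. So the local factor of $\tilde A$ at the origin is $A$, and $\tilde A=A\times A'$. The local factors of $A'$ are cut out by $n$ equations in $n$ variables, so $\phi(A')\le\dim A'$. Therefore
\[
\phi(A)=\phi(\tilde A)-\phi(A')\ge\dim\tilde A-\dim A'=\dim A.\qedhere
\]
\end{proof}

\subsection{Larger values of $q$}

\begin{proof}[Proof of Theorem~\ref{thm:allq}]
By Lemmas~\ref{lem:shapes} and~\ref{lem:duality}, it suffices to prove the bounds for $\phi(\CW_q)$, where $\phi$ has $p_1=p_2=p_3=3/4$.

Let $q=2m\ge2$. Since $\F$ is algebraically closed and of characteristic other than $2$, one change of basis, applied in all three legs, turns $\sum_{i=1}^qy_iz_i$ into $\sum_{i=1}^m(y_iz_i'+y_i'z_i)$ and does the same for the other two pairs of legs. Give level $1$ to the primed variables and to those with index $q+1$, and level $0$ to the rest. This makes $\CW_q$ a three-block tensor. Its first block is
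\[
T=x_{q+1}y_0z_0+\sum_{i=1}^mx_i'y_iz_0+\sum_{i=1}^mx_i'y_0z_i,
\]
and the other two are obtained from $T$ by permuting the legs.

The tensor $T$ is itself a three-block tensor, with level-$1$ variables $x_{q+1}$, $y_1,\dots,y_m$ and $z_1,\dots,z_m$. Its blocks have volumes $1,m,m$. By Theorem~\ref{thm:formula}, every block of $\CW_q$ has volume at least $2m(1+m^{-2})^{1/3}$. A second application of the theorem gives
\[
\phi(\CW_q)^4\ge\Bigl(2^{4/3}\cdot2m\,(1+m^{-2})^{1/3}\Bigr)^3=16q(q^2+4)=(q+2)^4-(q-2)^4 .
\]

For odd $q$ we use $\CW_q\oplus\un1\dg\CW_{q+1}$. To see this degeneration, introduce new variables $x_*,y_*,z_*$ and restrict $\un1$ to
\[
\lambda^{-2}(x_0+\lambda x_*)(y_0+\lambda y_*)(z_0+\lambda z_*).
\]
In $\CW_q$, substitute
\[
x_{q+1}\mapsto x_{q+1}-\lambda^{-1}x_*-\lambda^{-2}x_0,\qquad y_{q+1}\mapsto y_{q+1}-\lambda^{-1}y_*,\qquad z_{q+1}\mapsto z_{q+1}-\lambda^{-1}z_* .
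\]
In the sum of the two tensors, the negative powers of $\lambda$ cancel. The constant term is $\CW_q+x_0y_*z_*+x_*y_0z_*+x_*y_*z_0\cong\CW_{q+1}$. Hence $\phi(\CW_q)\ge\phi(\CW_{q+1})-1\ge B(q+1)-1$.

The numerical values follow from $B(4)^4=1280>5.98^4$ and $B(6)^4=3840>7.87^4$.
\end{proof}

\section{Discussion}

When auxiliary multiplications are allowed and charged in full, $\CW_1$ and $\CW_2$ are as useful at exponent $9/4$ as three and four independent scalar multiplications. The tensor $\CW_5$ used by \citet{dupont} falls short of seven by less than two percent. In this accounting, the loss in the laser method comes mainly from the analysis.

Two questions remain open. First, we have not shown that powers of $\CW_1$ or $\CW_2$ reach $9/4$ with no auxiliary tensor, that is, with $R=1$ in the definition of the net value. In Lemma~\ref{lem:duality}, the auxiliary rank $r$ per copy may grow as the loss tends to zero. Second, we do not know the exact net value of $\CW_q$ for $q\ge3$, where the algebra is no longer a complete intersection. The optimality in Theorem~\ref{thm:formula} concerns the class of all three-block tensors, so a particular tensor may be worth more than the formula gives. It would be interesting to know whether, among smoothable algebras, only complete intersections satisfy $\phi(A)=\dim A$ at every extremal spectral point.

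\begin{thebibliography}{99}
\small

\bibitem[Alman(2021)]{alman}
J.~Alman. Limits on the universal method for matrix multiplication. \emph{Theory of Computing} 17, 2021. arXiv:1812.08731.

\bibitem[Alman et~al.(2025)]{advxxz}
J.~Alman, R.~Duan, V.~Vassilevska Williams, Y.~Xu, Z.~Xu and R.~Zhou. More asymmetry yields faster matrix multiplication. \emph{SODA}, 2025.

\bibitem[Amanov et~al.(2026)]{avz}
A.~Amanov, M.~van den Berg and J.~Zuiddam. Multiplying matrices via polynomials: exposition and barriers. arXiv:2610.30054, 2026.

\bibitem[Ambainis et~al.(2015)]{afl}
A.~Ambainis, Y.~Filmus and F.~Le Gall. Fast matrix multiplication: limitations of the laser method. \emph{STOC}, 2015. arXiv:1411.5414.

\bibitem[Bl\"aser and Lysikov(2016)]{bl}
M.~Bl\"aser and V.~Lysikov. On degeneration of tensors and algebras. \emph{MFCS}, 2016.

\bibitem[Coppersmith and Winograd(1990)]{cw1990}
D.~Coppersmith and S.~Winograd. Matrix multiplication via arithmetic progressions. \emph{J. Symbolic Comput.} 9:251--280, 1990.

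\bibitem[Crandall et~al.(1992)]{cil}
M.~G. Crandall, H.~Ishii and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. \emph{Bull. Amer. Math. Soc.} 27:1--67, 1992.

\bibitem[Do\u{g}an et~al.(2026)]{dlsw}
M.~L. Do\u{g}an, V.~Lysikov, K.~Sakabe and M.~Walter. Tensor value and the 9/4 bound for matrix multiplication. arXiv:2611.09716, 2026.

\bibitem[Duan et~al.(2023)]{dwz}
R.~Duan, H.~Wu and R.~Zhou. Faster matrix multiplication via asymmetric hashing. \emph{FOCS}, 2023.

\bibitem[Dupont et~al.(2026)]{dupont}
E.~Dupont, M.~Eisenberger, B.~Kozlovskii, A.~Mehrabian, F.~J.~R. Ruiz, A.~See, R.~Zhou, J.~Alman, V.~Vassilevska Williams and M.~Balog. Improving the matrix multiplication exponent with modern optimization and AlphaEvolve. arXiv:2608.16884, 2026.

\bibitem[Hartshorne(2010)]{hartshorne}
R.~Hartshorne. \emph{Deformation Theory}. Springer, 2010.

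\bibitem[Hopf(1927)]{hopf}
E.~Hopf. Elementare Bemerkungen \"uber die L\"osungen partieller Differentialgleichungen zweiter Ordnung vom elliptischen Typus. \emph{Sitzungsber. Preuss. Akad. Wiss.} 19:147--152, 1927.

\bibitem[Li(2026)]{li}
B.~Li. Semidirect sums of tensors and the matrix multiplication exponent. arXiv:2611.04175, 2026.

\bibitem[OpenAI(2026a)]{openaiA}
OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

\bibitem[OpenAI(2026b)]{openaiB}
OpenAI. Complex matrix multiplication below 2.258 and rectangular bounds. Preprint, github.com/openai/math, 2026.

\bibitem[OpenAI(2026c)]{openaiC}
OpenAI. Staggered extraction for exact matrix multiplication over every field. Preprint, github.com/openai/math, 2026.

\bibitem[Strassen(1987)]{strassen1987}
V.~Strassen. Relative bilinear complexity and matrix multiplication. \emph{J. Reine Angew. Math.} 375/376:406--443, 1987.

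\bibitem[Strassen(1988)]{strassen1988}
V.~Strassen. The asymptotic spectrum of tensors. \emph{J. Reine Angew. Math.} 384:102--152, 1988.

\bibitem[Vassilevska Williams et~al.(2024)]{vxxz}
V.~Vassilevska Williams, Y.~Xu, Z.~Xu and R.~Zhou. New bounds for matrix multiplication: from alpha to omega. \emph{SODA}, 2024.

\bibitem[Zadeh(2026)]{zadeh}
R.~Zadeh. A faster matrix multiplication algorithm through structured optimization. arXiv:2610.10593, 2026.

\end{thebibliography}

\end{document}
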